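\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tup}{\theta_{\mathsf{up}}}
\newcommand{\ON}{\textsf{ON}}
\newcommand{\OFF}{\textsf{OFF}}
\newcommand{\Oo}{\ensuremath{\mathcal{O}_1}}
\newcommand{\Oe}{\ensuremath{\mathcal{O}_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Equilibrium Uniqueness and Optimal Pricing for Channel-Sensing Users in Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a shared-use channel whose delay-sensitive secondary users (SUs) cannot see the queue, but receive one of finitely many signals about the primary users (PUs) before deciding to join. We examine two markets. In the first, the channel is an alternating renewal process, service is first-come first-served, and posted prices may depend on the signal. We prove that there is at most one equilibrium for all causal sensing rules, prices and SU populations \emph{if and only if} the idle periods are exponential. In that case, for general busy periods and job sizes, adaptive expectations with a small step converge geometrically from every starting point, even in overload, provided that stable loads have finite mean workload. In the second market, job sizes are exponential and the PU traffic is any stationary ergodic process with the same finiteness property. We show that a priority tariff that uses no traffic statistics has a unique truthful equilibrium. With no entry fee, it maximizes welfare among all mechanisms that admit SUs according to their signals and types. If waiting costs are uniform on $[0,\tup]$ and the reward $V$ is at most $2\tup$ times the mean job size, then the entry fee $V/2$ maximizes revenue in the same class, even against an operator that sees the SUs' private signals.
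\end{abstract}

\section{Introduction}
In shared-use spectrum access, an operator sells the idle time of a licensed channel to secondary users (SUs). Their jobs wait for one another and are interrupted whenever the primary users (PUs) return. Tran, Hong, Han and Lee \cite{Tran} modelled this market as an unobservable queue with a general \ON-\OFF{} channel and asked three questions. Is the SUs' equilibrium unique? Do simple adjustment rules reach it? Which prices maximize revenue and welfare?

In their model an SU decides without looking at the channel, so an equilibrium is a single number. A cognitive radio, however, can look. It may detect the current state, time the current period, or receive a beacon from the operator. An equilibrium is then a vector, with one joining probability per signal, and the signal groups delay one another asymmetrically. Moreover, no simple formula gives the exact delay when the idle periods are general. In this paper, we address the three questions for sensing SUs and the exact queue, in two markets.

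In the first market, the operator posts prices and serves first-come first-served (FCFS), as in \cite{Tran}. For renewal channels with finite second moments, we find the exact condition under which uniqueness is guaranteed (Theorem~\ref{T:iff}). If the idle periods are exponential, there is at most one equilibrium for every causal sensing rule, all prices, and general busy periods and job sizes. For \emph{every} other idle-period law, there are a sensing rule, signal-dependent prices and an SU population with at least two equilibria. In the exponential case we also prove global geometric convergence of adaptive expectations with a small step, provided that stable loads have finite mean workload (Theorem~\ref{T:conv}). This includes overload, where the convergence condition of \cite{Tran} does not apply.

In the second market, we ask what the operator should do when the PU traffic is general and unknown. Job sizes are now exponential, while the channel and the signals form any stationary ergodic process with the finiteness property above. Each SU pays an entry fee, declares its waiting cost, receives the corresponding priority, and pays for the delay that it actually causes. This tariff has a unique truthful equilibrium (Theorem~\ref{T:tariff}). Among all mechanisms that admit SUs by signal and type, the fee $0$ maximizes welfare. For the uniform types of \cite{Tran} and a reward $V\le 2\tup\E[X]$, the fee $V/2$ maximizes revenue (Theorem~\ref{T:opt}). The values $0$ and $V/2$ are the prices that \cite{Tran} obtains for an operator with neither PUs nor congestion. Under our assumptions they remain optimal on a shared channel, and the operator needs to know neither the traffic law nor what the SUs sense.

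The positive results come from two sample-path identities, each of which writes a quadratic form as an average of squares. They replace the missing delay formula.

Section~\ref{S:rel} reviews related work and Section~\ref{S:model} gives the model. Sections~\ref{S:one} and \ref{S:two} treat the two markets, Section~\ref{S:num} gives examples, and Section~\ref{S:con} concludes. The proofs are in the appendices.

\section{Related Work}\label{S:rel}
Equilibrium joining behavior in queues goes back to \cite{Naor,Edelson} and is surveyed in \cite{HassinHaviv,Hassin}. Applications to cognitive radio include \cite{LiHan,Jagannathan,Tran}. Customers who see the server's state but not the queue have been studied in explicitly solvable models with setup times, vacations or Markovian breakdowns \cite{Burnetas,Economou,LiWangZhang}. Recent work treats a two-phase Markovian environment \cite{Avrachenkov} and on-off systems in which the planner sets the service schedule \cite{Sun}. Noisy signals of the service speed appear in the arrival-time game of \cite{Ravner}. We know of no earlier uniqueness theorem that covers all sensing rules, or of a converse. The difficulty of computing delays under general interruptions is documented in \cite{Federgruen,Sengupta}.

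Lemma~\ref{L:mono} is a stochastic counterpart of the monotonicity of the deterministic fluid bottleneck \cite{Smith}, a property that time-varying capacity can destroy \cite{Mounce}. Our passage from monotonicity to convergence uses a gap function in the manner of \cite{Hofbauer}.

The ingredients of the tariff are classical. Charging a job for the delay it causes is due to Dolan \cite{Dolan}. Efficient priority prices and auctions were developed in \cite{Mendelson,Hassin95}, and revenue maximization in \cite{AfecheM,AfecheP}. Our revenue bound is Myerson's argument \cite{Myerson}. For an uninterrupted server without signals, Theorem~\ref{T:opt} is close to these works. With private signals about a general channel, however, externality charges by themselves give only first-order optimality. We rule out inferior equilibria by the convexity in Lemma~\ref{L:convex}. That lemma is a queueing form of the concavity of Poisson-rounded matroid rank functions, found by Dughmi, Roughgarden and Yan \cite{Dughmi}; we give a direct proof.

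\section{System Model}\label{S:model}
A shared-use operator \Oo{} has one channel. In Section~\ref{S:one} it may face an exclusive-use operator \Oe{}, which serves each job on a dedicated channel at a given price $c_2$. We put $c_2=\infty$ when \Oe{} is absent.

\subsection{SUs}
SUs arrive as a Poisson process of rate $\lambda$. Their job sizes are i.i.d.\ copies of $X>0$, with mean $m$ and finite second moment, and are not known in advance. Each SU has an independent private type $\theta$, whose distribution function $F$ has a bounded density on $[0,\tup]$. An SU that pays $c$ and spends a time $d$ in the system has utility $V-\theta d-c$. Balking gives utility zero. SUs are risk neutral, do not observe the queue, and do not renege.

\subsection{PUs and Sensing}
Let $J(t)=1$ when the channel is \OFF{} (free of PUs) and $J(t)=0$ when it is \ON{}. Interrupted jobs resume where they stopped, so the service capacity of $[s,t)$ is $C(s,t)=\int_s^tJ(u)\,du$.

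An SU arriving at time $t$ receives signal $k\in\{1,\dots,K\}$ with probability $\pi_k(t)$, independently of the other SUs given $(J,\pi)$. The \emph{environment} $(J,\pi)$ is stationary, ergodic, and independent of the arrival times, types and job sizes. We assume $\bar J=\E J(0)>0$ and $\bar\pi_k=\E\pi_k(0)>0$, and write
\[
\lambda_k=\lambda\bar\pi_k,\qquad \ip{x}{y}=\sum_k\lambda_kx_ky_k,\qquad \|x\|^2=\ip{x}{x}.
\]
The case $K=1$ has no sensing. We use the following terms.
\begin{itemize}
\item A \emph{renewal channel} alternates between independent \ON{} and \OFF{} periods distributed as $Y>0$ and $Z>0$, both with finite second moments. A \emph{cycle} is an \ON{} period together with the next \OFF{} period.
\item Sensing is \emph{causal} if, given the past of $J$, the past and present of $\pi$ are independent of the future of $J$.
\item Sensing is \emph{cycle-based} if $\pi(t)$ depends only on $J(t)$, the age of the current period, and a mark attached to the current cycle. The marks are i.i.d.\ and independent of $J$. Such sensing is causal. It includes detection of the current state with false alarms and misses.
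\end{itemize}

\subsection{Steady-State Queue}
For $x\in[0,\infty)^K$, let jobs enter as a Poisson process of intensity $\lambda\sum_k\pi_k(t)x_k$, given the environment. When $x\in[0,1]^K$, this means that a fraction $x_k$ of the signal-$k$ SUs join. Let $A_x(s,t)$ be the work entering in $[s,t)$. The load and the stationary workload \cite{Baccelli} are
\begin{equation}\label{E:W}
\rho(x)=\frac{m}{\bar J}\sum_k\lambda_kx_k,\qquad W_x(t)=\sup_{s\le t}\bigl(A_x(s,t)-C(s,t)\bigr).
\end{equation}
The potential load $\bar\rho=\lambda m/\bar J$ may exceed one.

\begin{definition}
The system is \emph{regular} if $\E W_x(0)<\infty$ whenever $\rho(x)<1$.
\end{definition}

The following facts are proved in Appendix~\ref{A:prelim}.

\begin{lemma}\label{L:basic}
(a) Almost surely, $W_x(0)$ is finite if $\rho(x)<1$ and infinite otherwise. (b) A renewal channel with cycle-based sensing is regular.
\end{lemma}

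\section{Type I: Posted-Price Market}\label{S:one}
Throughout this section the channel is a renewal channel, sensing is causal, and service is FCFS. Operator \Oo{} charges $c_1(k)$ to an SU with signal $k$. Private signals correspond to a constant price, while public signals allow the price to vary.

\subsection{SUs' Strategies}
Let $\Delta(w)=\inf\{t:C(0,t)\ge w\}$ be the time needed to serve $w$ units of work. When the joining probabilities are $p$, a signal-$k$ SU expects the delay
\begin{equation}\label{E:T}
T_k(p)=\E\bigl[\pi_k(0)\,\Delta(W_p(0)+X)\bigr]/\bar\pi_k\in[m,\infty].
\end{equation}
Facing an expected delay $T$, the fraction of these SUs that join \Oo{} is
\[
q_k(T)=\Prob\bigl(V-\theta T-c_1(k)>\max\{0,\,V-\theta m-c_2\}\bigr),\qquad q_k(\infty)=0 .
\]
This function is nonincreasing. We write $b_k(p)=q_k(T_k(p))$ for the best response.

\begin{definition}
A vector $p^*\in[0,1]^K$ is a Nash equilibrium if $p^*=b(p^*)$.
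\end{definition}

\subsection{Queueing Delay Analysis}
Each $T_k$ is nondecreasing in $p$. This gives uniqueness when $K=1$, but not when $K>1$, because two groups might delay each other more than they delay themselves. The next lemma, proved in Appendix~\ref{A:mono}, excludes this for exponential idle periods.

\begin{lemma}\label{L:mono}
If $Z$ is exponential, then for all $p,p'$, with the convention $0\cdot\infty=0$,
\begin{equation}\label{E:mono}
\ip{p}{T(p)}+\ip{p'}{T(p')}\ \ge\ \ip{p}{T(p')}+\ip{p'}{T(p)} .
\end{equation}
When the delays are finite, this says $\ip{p-p'}{T(p)-T(p')}\ge0$. Moreover, each $T_k$ is lower semicontinuous, and convex in each coordinate.
\end{lemma}

\subsection{Nash Equilibrium}
Our first main result is proved in Appendix~\ref{A:iff}.

\begin{theorem}\label{T:iff}
Fix a renewal channel.
\begin{enumerate}
\item[(a)] If $Z$ is exponential, then there is at most one Nash equilibrium for every causal sensing rule, all $\lambda$, $X$, $F$ and $V$, and all prices. If the system is regular, there is exactly one.
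\item[(b)] Suppose that $Z$ is not exponential, and let $X$ be exponential with any given mean. Then there are an arrival rate, a cycle-based sensing rule with four signals, a reward, signal-dependent prices, and a type distribution uniform on some interval $[1,1+\zeta]$, for which the monopoly market has at least two Nash equilibria.
\end{enumerate}
\end{theorem}

Thus the law of the busy periods plays no role, while the law of the idle periods decides the question.

\subsection{Equilibrium Convergence}
As in \cite{Tran}, we let SUs revise their behavior between periods that are long enough to reach the steady state. Adaptive expectations with step $\alpha\in(0,1]$ are the dynamics
\begin{equation}\label{E:adapt}
p^{n+1}=(1-\alpha)p^n+\alpha\,b(p^n).
\end{equation}
The following result is proved in Appendix~\ref{A:conv}.

\begin{theorem}\label{T:conv}
Suppose that $Z$ is exponential and the system is regular. For any potential load there is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$ and every $p^0\in[0,1]^K$, the sequence \eqref{E:adapt} converges geometrically to the Nash equilibrium.
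\end{theorem}

\section{Type II: Priority-Tariff Market}\label{S:two}
Throughout this section \Oo{} is a monopolist, $X$ is exponential, and the system is regular. The environment is otherwise arbitrary. Successive periods may be dependent, and the signals may even predict future PU activity.

By memorylessness, we can generate service completions from a Poisson process of \emph{service opportunities} with intensity $J(t)/m$. At each opportunity the job in service, if there is one, departs.

\subsection{Queueing Delay Analysis}
Let $N_x(t)$ be the stationary number of jobs with input $x$ under any work-conserving rule. It is given by \eqref{E:W}, with arrivals counted in place of work and opportunities in place of capacity. Put $L(x)=\E N_x(0)=\E W_x(0)/m$.

Let $d_x$ be the time from $0$ to the first opportunity that this queue leaves unused. It is the delay of an additional job with the lowest priority. For a signal-$k$ SU its mean is
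\[
D_k(x)=\E[\pi_k(0)\,d_x]/\bar\pi_k .
\]
The following lemma is proved in Appendix~\ref{A:convex}.

\begin{lemma}\label{L:convex}
Each $D_k$ is nondecreasing. It is finite and continuous where $\rho<1$, and infinite elsewhere. If $\rho(x)<1$, then for all $x'\ge0$,
\begin{align}
L(x')&\ge L(x)+\ip{D(x)}{x'-x},\label{E:sub}\\
D_k(x)&\ge m\max\Bigl\{1,\ \frac{\bar\pi_k}{2(1-\rho(x))}\Bigr\}.\label{E:low}
\end{align}
\end{lemma}

\subsection{SUs' Strategies}
\begin{definition}[Priority tariff with fee $c$]
A joining SU declares a bid $\beta\in[0,\tup]$, and higher bids have preemptive priority. Let $d(\beta)$ be the SU's realized delay. For $v<\beta$, let $d(v)$ be the time from its arrival until the system first contains no job with a bid above $v$. The SU pays
\begin{equation}\label{E:pay}
c+\int_0^\beta\bigl(d(v)-d(\beta)\bigr)\,dv .
\end{equation}
\end{definition}

The operator can compute \eqref{E:pay} from its log of arrivals, bids and departures. It needs neither the signals nor any statistics of the traffic.

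\subsubsection{Nash Equilibrium}
Suppose that the other SUs bid their types. Then $d(v)$ is the time until the first opportunity left unused by the \emph{other} jobs with bids above $v$. This description is valid for all $v$, does not involve $\beta$, and shows that $d$ is nonincreasing. A type-$\theta$ SU that bids $\beta$ instead of $\theta$ raises its total cost by $\int_\theta^\beta(d(v)-d(\beta))\,dv\ge0$. Truthful bidding is therefore optimal, at total cost $c+\int_0^\theta d(v)\,dv$, and we consider equilibria with truthful bids.

This cost increases with $\theta$, so the lowest types join. If a fraction $p_k$ of each group joins, then the input of bids above $v$ is $(p-F(v))^+$, taken coordinatewise. Hence a signal-$k$ SU of type $\theta$ expects the cost $c+\Gamma_k(\theta;p)$, where
\begin{equation}\label{E:Gamma}
\Gamma_k(\theta;p)=\int_0^\theta D_k\bigl((p-F(v))^+\bigr)\,dv .
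\end{equation}
In this market the best response is
\[
b_k(p)=F\bigl(\sup\{\theta\in[0,\tup]:\Gamma_k(\theta;p)\le V-c\}\bigr),
\]
and a \emph{truthful equilibrium} is a fixed point of $b$.

\subsubsection{Uniqueness and Convergence}
The following result is proved in Appendix~\ref{A:tariff}.

\begin{theorem}\label{T:tariff}
In a regular system with exponential job sizes, the priority tariff with any fee $c<V$ has exactly one truthful equilibrium. If $F$ is uniform on $[0,\tup]$, then for all sufficiently small $\alpha$ the dynamics \eqref{E:adapt} converge to it geometrically from every starting point.
\end{theorem}

In particular, the tariff restores uniqueness in the systems of Theorem~\ref{T:iff}(b).

\subsection{Optimal Pricing Mechanisms of \Oo}
We compare the tariff with an operator that knows the law of the environment and observes every signal.

\begin{definition}\label{D:mech}
A \emph{mechanism} admits an SU with signal $k$ and reported type $\theta$ independently with some probability $\chi_k(\theta)$. It serves every admitted job to completion, using any stationary scheduling rule that does not know the job sizes. This rule may preempt, may idle, and may use the queue, the reports, the signals and the entire path of $J$. Payments are arbitrary. The mechanism is \emph{feasible} if, for each signal and type, truthful reporting maximizes expected utility and makes it nonnegative.
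\end{definition}

As in \cite{Tran}, admission does not depend on the queue. Welfare is the rate of rewards minus the rate of waiting costs, and revenue is the rate of payments. Our second main result is proved in Appendix~\ref{A:opt}.

\begin{theorem}\label{T:opt}
Consider a regular system with exponential job sizes.
\begin{enumerate}
\item[(a)] The truthful equilibrium of the tariff with fee $0$ maximizes welfare over all mechanisms.
\item[(b)] Let $F$ be uniform on $[0,\tup]$. If $V\le2\tup m$, then the truthful equilibrium of the tariff with fee $V/2$ maximizes revenue over all feasible mechanisms. For larger $V$, the same holds whenever this equilibrium has $p_k^*<1$ for every $k$.
\end{enumerate}
\end{theorem}

An SU has two pieces of private information, its type and its signal. Part (b) says that, under its assumptions, the privacy of the signal costs the operator nothing.

\subsection{Equilibrium Summary}
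Table~\ref{Tab} collects the results for regular systems. Convergence refers to sufficiently small steps.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.3}
\caption{Equilibrium Summary}\label{Tab}\centering
\begin{tabular}{l||l|l|l}
\hline
Market & Channel & Job sizes & Equilibrium\\ \hline
Posted price, causal sensing & renewal, $Z$ exponential & general & unique; global convergence\\
Posted price, causal sensing & renewal, any other $Z$ & exponential & can be multiple\\
Priority tariff, truthful bids & stationary ergodic & exponential & unique; global convergence for uniform $F$\\ \hline
\end{tabular}
\end{table}

\section{Numerical Results}\label{S:num}
We evaluate two of the light-PU-traffic settings of \cite{Tran} in closed form.

In the \textsf{Exp} setting, $X$, $Y$ and $Z$ are exponential with means $1$, $2/3$ and $2$, and $\lambda=V=\tup=1$. Take $K=1$. Equation~\eqref{E:affine} below and Little's law give
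\[
T(p)=\frac{3/2}{1-4p/3},\qquad L(p)=pT(p).
\]
This delay exceeds the formula of \cite{Tran} by $1/6$, the mean residual \ON{} time. The best posted price earns $\max_p p(1-L(p))=(39-9\sqrt{17})/16\approx0.118$. Under the tariff with fee $1/2$, the equilibrium solves $L(p)=1/2$, so $p^*=3/13$. Its revenue is
\[
p^*-2\int_0^{p^*}L(x)\,dx=\frac34-\frac{27}{16}\ln\frac{13}{9}\approx0.129,
\]
and no feasible mechanism earns more.

In the \textsf{ExpErl} setting, $X$ is exponential with mean $3/2$, while $Y$ and $Z$ are two-stage Erlang with means $4/3$ and $4$. The renewal function of $Z$ is $w/4-(1-e^{-w})/4$. The function $\varphi_0$ of Appendix~\ref{A:iff} then satisfies $\varphi_0''(u)=\frac{6}{125}e^{-3u/5}>0$. Signals sent at the very beginning of an idle period therefore suffice for the construction in Theorem~\ref{T:iff}(b).

\section{Conclusion}\label{S:con}
When SUs sense a renewal channel, posted prices with FCFS service guarantee uniqueness exactly when the idle periods are exponential. For exponential jobs and any regular stationary ergodic traffic, a tariff that uses no traffic statistics has a unique truthful equilibrium. It attains the optimal welfare among the mechanisms of Definition~\ref{D:mech} and, under the conditions of Theorem~\ref{T:opt}(b), the optimal revenue. Two questions remain open. Our multiple equilibria use signal-dependent prices and nearly identical types, and we have not determined whether they can occur with one price and types uniform on $[0,\tup]$. We have also not extended the tariff results to general job sizes.

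\appendices

\section{Proof of Lemma~\ref{L:basic} and Three Tools}\label{A:prelim}
\emph{Part (a).} The environment and the SUs are jointly ergodic, because the marked Poisson process is mixing. Hence $W_x(0)$ is finite with probability zero or one. It is finite when $\rho(x)<1$, by the ergodic theorem.

Conversely, suppose it is finite, and let $I$ be the capacity left unused in $[0,1)$. Then $W_x(1)-W_x(0)=A_x(0,1)-C(0,1)+I$. An integrable increment of a finite stationary sequence has mean zero \cite[Ch.~2]{Baccelli}, so
\begin{equation}\label{E:idle}
\E I=\bar J\,(1-\rho(x)).
\end{equation}
With positive probability, no job arrives while the channel supplies $W_x(0)+1$ units of capacity. So capacity is left unused at a positive rate, and $\rho(x)<1$.

The same argument applies to $N_x$. It shows that $N_x(0)$ is finite exactly when $\rho(x)<1$, and that unused opportunities then occur at rate $\bar J(1-\rho(x))/m$.

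\emph{Part (b).} Number the complete cycles before time $0$ backwards as $1,2,\dots$. Let $B_j$ be the work entering in cycle $j$ and $Z_j$ its \OFF{} time. The pairs $(B_j,Z_j)$ are i.i.d.\ and square integrable, with $\E B_j=\rho(x)\E Z$. By \eqref{E:W}, the workload $Q$ at the start of the current cycle satisfies
\begin{equation}\label{E:Q}
Q\le\sup_{n\ge1}\Bigl(\sum_{j\le n}B_j-\sum_{j<n}Z_j\Bigr)
\le\sum_{n\ge1}\bigl(B_n-\epsilon(n-1)\bigr)^++\sup_{n\ge0}\sum_{j\le n}(B_j-Z_j+\epsilon).
\end{equation}
Take $0<\epsilon<(1-\rho(x))\E Z$. The first term on the right has finite mean since $\E B_j^2<\infty$. So does the second, as the maximum of a random walk with negative drift and square-integrable steps \cite{Kiefer}. The work that has entered in the current cycle has finite mean because $\E(Y+Z)^2<\infty$. \hfill$\square$

\emph{Differentiation.} Consider a marked Poisson process on a bounded interval with bounded intensity $\nu(t)+\epsilon g(t)\ge0$. Let $f$ be a functional bounded by an affine function of the number of points and their total work. Let $f^{+s}$ be its value after a point with an independent mark is added at $s$. Then
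\begin{equation}\label{E:diff}
\frac{d}{d\epsilon}\E f=\int g(s)\,\E[f^{+s}-f]\,ds,
\end{equation}
and the formula can be iterated \cite[Ch.~19]{Last}. We apply it conditionally on the environment.

\emph{Continuity.} Let $\rho(\bar x)<1$, and obtain all inputs $x\le\bar x$ by thinning the input $\bar x$ with independent uniform variables. The delay of a tagged job, under FCFS or at the lowest priority, is nondecreasing in $x$. The net input of $\bar x$ over $[s,0)$ tends to $-\infty$ as $s\to-\infty$, and the tagged delay under $\bar x$ is finite. So only finitely many jobs affect that delay, and at each fixed $x$ it is almost surely locally constant. By dominated convergence, its mean is continuous on $\{x\le\bar x\}$ whenever it is finite at $\bar x$.

For a renewal channel with causal sensing, the linear growth of the renewal function gives a constant $\kappa$ with
\begin{equation}\label{E:lin}
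\E[\Delta(w)\mid\text{past}]\le r+\kappa(1+w).
\end{equation}
Here $r$ is the conditional mean of the residual \ON{} time. It is zero during \OFF{} periods, and it is integrable because $\E Y^2<\infty$. In a regular system, $T$ is therefore finite and continuous on $\{\rho<1\}$.

\emph{Escape from overload.} Suppose that $b:[0,1]^K\to[0,1]^K$ is continuous and vanishes wherever $\rho\ge1$. By compactness there is $\delta\in(0,1/4]$ such that $\rho(p)\ge1-2\delta$ implies $\rho(b(p))\le1/2$. Let $\alpha\bar\rho\le\delta$ in \eqref{E:adapt}. If $\rho(p^n)<1-2\delta$, then $\rho(p^{n+1})\le1-\delta$. Otherwise $\rho(p^{n+1})-\frac12\le(1-\alpha)(\rho(p^n)-\frac12)$. Hence the iterates enter the compact convex set
\begin{equation}\label{E:P}
\mathcal P=\{p\in[0,1]^K:\rho(p)\le1-\delta\}
\end{equation}
after finitely many steps, and remain there.

\section{Proof of Lemma~\ref{L:mono}}\label{A:mono}
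Put $w_k(p)=\E[\pi_k(0)W_p(0)]/\bar\pi_k$ and $\gamma=1+\E Y/\E Z$. Since $Z$ is exponential and sensing is causal, $\E[\Delta(w)\mid\text{past}]=r+\gamma w$ for $w>0$. Thus
\begin{equation}\label{E:affine}
T_k(p)=r_k+\gamma\bigl(m+w_k(p)\bigr),\qquad r_k=\E[\pi_k(0)r]/\bar\pi_k<\infty .
\end{equation}
It suffices to prove the lemma with $w$ in place of $T$.

Fix the environment and start the queue empty at time $0$. The capacity left unused up to time $t$ is $I(t)=\sup_{0\le u\le t}(C(0,u)-A(0,u))$, and the workload is $W(t)=A(0,t)-C(0,t)+I(t)$. Adding a job of size $X$ at time $s<t$ changes $I(t)$ to $\max\{I(s),I(t)-X\}$. Therefore
\begin{equation}\label{E:add}
W^{+s}(t)-W(t)=\bigl(X-|I(t)-I(s)|\bigr)^+ .
\end{equation}
The right side is the length of the overlap of $[I(s),I(s)+X]$ and $[I(t),I(t)+X]$. Hence, for every bounded $g$,
\begin{equation}\label{E:square}
\iint_{0<s<t<H}g(s)g(t)\bigl(W^{+s}(t)-W(t)\bigr)\,ds\,dt
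=\frac12\int_{\mathbb R}\Bigl(\int_0^Hg(t)\,\one\{z-X\le I(t)\le z\}\,dt\Bigr)^2dz\ \ge0 .
\end{equation}

Take $g(t)=\lambda\sum_k\pi_k(t)(p_k'-p_k)$ and use the input $p+\epsilon(p'-p)$, $0\le\epsilon\le1$. By \eqref{E:diff} and \eqref{E:square}, the conditional mean of $\int_0^Hg(t)W(t)\,dt$ is nondecreasing in $\epsilon$. Comparing $\epsilon=1$ with $\epsilon=0$ and averaging over the environment gives
\[
\frac1H\int_0^H\ip{p'-p}{w^t(p')-w^t(p)}\,dt\ge0 .
\]
Here $w_k^t$ is the mean workload seen by a signal-$k$ SU when the queue was empty a time $t$ earlier. By stationarity and \eqref{E:W}, $w_k^t\uparrow w_k$ as $t\to\infty$. Moving the negative terms to the right and letting $H\to\infty$ proves \eqref{E:mono}.

Each $w_k^t$ is continuous in $p$, so $w_k$ is lower semicontinuous. Adding jobs can only reduce the unused capacity $I(t)-I(s)$. By \eqref{E:diff} and \eqref{E:add}, the partial derivatives of $w_k^t$ are therefore nondecreasing. So $w_k^t$ and $w_k$ are convex in each coordinate. \hfill$\square$

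\section{Proof of Theorem~\ref{T:iff}}\label{A:iff}
\subsection{Exponential Idle Periods}
Let $p$ and $p'$ be equilibria. Since $q_k(\infty)=0$, the left side of \eqref{E:mono} is finite, and hence so is the right side. Thus $T_k(p)$ and $T_k(p')$ are finite whenever $p_k+p_k'>0$, and
\[
\sum_{k:\,p_k\ne p_k'}\lambda_k(p_k-p_k')\bigl(T_k(p)-T_k(p')\bigr)\ge0 .
\]
Every term is strictly negative, because $p_k=q_k(T_k(p))$, $p_k'=q_k(T_k(p'))$ and $q_k$ is nonincreasing. So the sum is empty and $p=p'$.

By \eqref{E:affine}, $T_k\ge\gamma m>m$. In this range
\[
q_k(T)=F\Bigl(\min\Bigl\{\frac{V-c_1(k)}{T},\frac{c_2-c_1(k)}{T-m}\Bigr\}\Bigr)
\]
is Lipschitz and tends to zero as $T\to\infty$. In a regular system $T$ is continuous where $\rho<1$. Where $\rho\ge1$ it is infinite by Lemma~\ref{L:basic}, and it is lower semicontinuous. Hence $b$ is continuous and vanishes where $\rho\ge1$. Brouwer's theorem gives an equilibrium.

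\subsection{Non-Exponential Idle Periods}
We first find a situation in which the delay is strictly convex in the expected number of jobs ahead. We then place one signal group on both sides of another.

\emph{Step 1: a point of strict convexity.} Consider an age $a\ge0$ with $\Prob(Z>a)>0$. Starting at age $a$ of an \OFF{} period, let $M_a(w)$ be the mean number of interruptions during the next $w$ units of \OFF{} time. Let $S_n$ be a sum of $n$ job sizes, and let $N$ be Poisson with mean $u$. The mean time to serve $N+1$ jobs is
\[
\varphi_a(u)=(u+1)m+\E Y\sum_{n\ge0}e^{-u}\frac{u^n}{n!}\,\E M_a(S_{n+1}).
\]
As $M_a$ is nondecreasing and grows at most linearly, $\varphi_a$ is smooth and $\varphi_a'\ge m$. We claim that $\varphi_a''(u_0)>0$ for some $a$ and some $u_0>0$.

Suppose instead that every $\varphi_a$ is concave. Averaging over $a$ with density $\Prob(Z>a)/\E Z$ gives the stationary renewal process, whose renewal function is $w/\E Z$. So the average of the concave functions $\varphi_a$ is affine, and $\varphi_a$ must be affine for almost every $a$.

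For such an $a$, comparing power series gives constants with $\E M_a(S_n)=\kappa_0+\kappa_1nm$ for all $n\ge1$. The density of $S_n$ is proportional to $w^{n-1}e^{-w/m}$. Hence the Laplace transform of $M_a(w)-\kappa_0-\kappa_1w$ vanishes at $1/m$ together with all its derivatives, and so $M_a(w)=\kappa_0+\kappa_1w$. Now $M_a(0+)=0$, and the elementary renewal theorem gives $\kappa_1=1/\E Z$. The renewal equation then yields
\[
\Prob(Z\le a+w\mid Z>a)=M_a(w)-\E M_a\bigl((w-Z)^+\bigr)=\frac{\E\min\{w,Z\}}{\E Z}.
\]
Letting $a\downarrow0$ through these ages gives $\Prob(Z\le w)=\int_0^w\Prob(Z>v)\,dv/\E Z$. Then $Z$ is exponential, a contradiction.

Fix $a$ and $u_0$ as in the claim, and write $\varphi=\varphi_a$.

\emph{Step 2: the sensing rule.} Mark each cycle independently with probability $\eta$. In the \OFF{} period of a marked cycle, give the signals $3,1,2,1$, in this order, during the four consecutive age windows of length $\epsilon$ that begin at age $a$, for as long as that period lasts. At all other times give the signal $4$. Set $\lambda=u_0/\epsilon$.

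We consider only profiles $(p_1,p_2,1,0)$ and abbreviate them as $(p_1,p_2)$. They all have $\rho<1$ once $4u_0m\eta<\E Z$. For $p_1,p_2>0$, put
\[
y=u_0p_2/2,\qquad z=y+u_0p_1,\qquad \Psi(z,v)=\tfrac12\bigl[\varphi(u_0+z+v)+\varphi(u_0+z-v)\bigr].
\]
We claim that, as $\epsilon,\eta\to0$,
\begin{equation}\label{E:limit}
T_1\to\hat T_1=\int_0^1\Psi\bigl(z,y+(z-y)s\bigr)\,ds,\qquad T_2\to\hat T_2=\int_0^1\Psi(z,ys)\,ds .
\end{equation}

Consider a tagged SU with signal $1$ or $2$. The workload $Q$ left by earlier cycles is independent of the current and later cycles. In the first bound of \eqref{E:Q}, we may replace $B_j$ by $\xi_j\bar B_j$, where $\xi_j$ indicates a mark and $\bar B_j$ is the total size of an independent Poisson$(4u_0)$ number of jobs. This bound does not depend on $\epsilon$. For a fixed small $\eta$ it is integrable, and only finitely many terms of its supremum are positive. If the marks are coupled monotonically in $\eta$, the bound therefore decreases and is eventually zero as $\eta\downarrow0$. So $\E[(1+Q)\one\{Q>0\}]\to0$ uniformly in $\epsilon$. By \eqref{E:lin}, the event $\{Q>0\}$ contributes $o(1)$ to the delay.

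On $\{Q=0\}$, the tagged SU follows a Poisson number $N$ of jobs from its own cycle, with some mean $u$. Measured in \OFF{} time from age $a$, it arrives before $4\epsilon$ and departs between $S_{N+1}$ and $S_{N+1}+4\epsilon$. Its arrival age has density proportional to $\Prob(Z>\cdot)$ on its windows, and $\Prob(Z>a+4\epsilon)\to\Prob(Z>a)$. By dominated convergence, its mean delay tends to the average of $\varphi(u)$ over a uniform position in those windows. For signal $2$ this makes $u$ uniform on $|u-u_0-z|\le y$. For signal $1$ it makes $u$ uniform on $y\le|u-u_0-z|\le z$. This proves \eqref{E:limit}.

\emph{Step 3: a group grows while its delay falls.} Write $\varphi'$ and $\varphi''$ for the derivatives at $u_0$, both of which are positive. For $0\le v\le z\to0$, we have $\partial_z\Psi=\varphi'+O(z)$ and $\partial_v\Psi=\varphi''v+O(z^2)$. At $y=z/2$ this gives
\[
\partial_z\hat T_k=\varphi'+O(z),\qquad \partial_y\hat T_1=\frac{\varphi''z}{3}+O(z^2),\qquad \partial_y\hat T_2=\frac{\varphi''z}{6}+O(z^2).
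\]
In the direction $(dy,dz)=(-1,\varphi''z/(4\varphi'))$, the probability $p_1$ increases and $p_2$ decreases, while
\[
d\hat T_1=-\frac{\varphi''z}{12}+O(z^2),\qquad d\hat T_2=\frac{\varphi''z}{12}+O(z^2).
\]
Fix a small $z$ and take a short step in this direction. Then fix $\epsilon$ and $\eta$ small enough, using \eqref{E:limit}. We obtain $p^-,p^+\in(0,1)^2$ and numbers $t_1,t_2$ such that $p_1^-<p_1^+$, $p_2^->p_2^+$, and
\[
T_1(p^+)<t_1<T_1(p^-),\qquad T_2(p^-)<t_2<T_2(p^+).
\]

\emph{Step 4: two equilibria.} Choose $\zeta\in(0,1)$ with $(1+\zeta)T_1(p^+)<t_1$ and $(1+\zeta)T_2(p^-)<t_2$, and let $F$ be uniform on $[1,1+\zeta]$. Take $V>\max\{t_1,t_2,2T_3(1,1)\}$ and set
\[
c_1(1)=V-t_1,\quad c_1(2)=V-t_2,\quad c_1(3)=0,\quad c_1(4)=V .
\]
At all the profiles considered, $b_3=1$ and $b_4=0$. The map $(b_1,b_2)$ is continuous on $[0,1]^2$ by Appendix~\ref{A:prelim}.

Compose this map with the projection onto the rectangle $[p_1^+,1]\times[0,p_2^+]$, and let $p$ be a fixed point given by Brouwer's theorem. If $p_1=p_1^+$, then $T_1(p)\le T_1(p^+)$, so $b_1(p)=1$, a contradiction. If $p_2=p_2^+$, then $T_2(p)\ge T_2(p^+)$, so $b_2(p)=0$, again a contradiction. The projection is therefore inactive at $p$, and $p$ is an equilibrium.

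Exchanging the roles of the two signals gives an equilibrium in $[0,p_1^-]\times[p_2^-,1]$. The two rectangles are disjoint. \hfill$\square$

\section{Proof of Theorem~\ref{T:conv}}\label{A:conv}
Appendix~\ref{A:iff} shows that $b$ is continuous and vanishes where $\rho\ge1$. For small $\alpha$ we may therefore assume that all iterates lie in the set $\mathcal P$ of \eqref{E:P}. On a neighborhood of $\mathcal P$ in $[0,\infty)^K$, each $T_k$ is bounded by some $M$, nondecreasing, and convex in each coordinate. Hence its coordinate slopes on $\mathcal P$ are bounded, and $\|T(p)-T(p')\|\le\Lambda\|p-p'\|$ on $\mathcal P$ for some $\Lambda>0$.

Let $\ell>0$ be a Lipschitz constant of all the $q_k$ on $[\gamma m,M]$. Redefine $q_k$ outside this interval by continuing it linearly with slope $-\ell$. This does not affect the iterates. Define
\[
G_k(u,T)=\sup_{\tau\in\mathbb R}\int_\tau^T\bigl(u-q_k(v)\bigr)\,dv .
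\]
This function is finite, convex in $u$, and zero at $u=q_k(T)$. Choosing $\tau=T-(u-q_k(T))/\ell$ gives the first inequality below, and splitting the integral at $T$ gives the second:
\begin{align}
G_k(u,T)&\ge\frac{(u-q_k(T))^2}{2\ell},\label{E:g1}\\
G_k(u,T')&\le G_k(u,T)+(u-q_k(T))(T'-T)+\frac\ell2(T'-T)^2.\label{E:g2}
\end{align}

Put $G(p)=\sum_k\lambda_kG_k(p_k,T_k(p))$, and let $p'=(1-\alpha)p+\alpha b(p)$. Then $p'-b(p)=-\frac{1-\alpha}{\alpha}(p'-p)$. Convexity and \eqref{E:g2} give
\[
G(p')\le(1-\alpha)G(p)-\frac{1-\alpha}{\alpha}\ip{p'-p}{T(p')-T(p)}+\frac\ell2\|T(p')-T(p)\|^2 .
\]
The inner product is nonnegative by Lemma~\ref{L:mono}. By \eqref{E:g1}, the last term is at most $\alpha^2\ell^2\Lambda^2G(p)$. So $G(p')\le(1-\alpha/2)G(p)$ when $\alpha\le1/(2\ell^2\Lambda^2)$.

By \eqref{E:g1}, the steps $\|p^{n+1}-p^n\|=\alpha\|b(p^n)-p^n\|$ decay geometrically. Thus $p^n$ converges geometrically to a fixed point of $b$, which is unique by Theorem~\ref{T:iff}. \hfill$\square$

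\section{Proof of Lemma~\ref{L:convex}}\label{A:convex}
Start the queue empty at time $-H$. Let $S(u)$ be the number of arrivals minus the number of opportunities in $[u,0)$. The number of jobs at time $0$ is $N=\max_{-H\le u\le0}S(u)$. The number of opportunities left unused in $[s,0)$ is
\[
\iota(s)=N-\max_{-H\le u\le s}S(u).
\]
Adding one job at $s$ raises $N$ by $\one\{\iota(s)=0\}$. Adding jobs at both $s$ and $s'>s$ raises it by $\max\{0,\,1-\iota(s'),\,2-\iota(s)\}$, where $\iota(s)\ge\iota(s')$. Checking the cases $\iota(s)=0$, $\iota(s)=1$ and $\iota(s)\ge2$ gives
\[
N^{+s,+s'}-N^{+s}-N^{+s'}+N=\one\{\iota(s)=1\}\,\one\{\iota(s')=1\}.
\]
Let $L^H(x)=\E N$ and $g(s)=\lambda\sum_k\pi_k(s)(x_k'-x_k)$. Applying \eqref{E:diff} twice, we obtain
\[
\frac{d^2}{d\epsilon^2}L^H\bigl(x+\epsilon(x'-x)\bigr)=\E\Bigl(\int_{-H}^0g(s)\,\one\{\iota(s)=1\}\,ds\Bigr)^2\ge0 .
\]
So $L^H$ is convex, and $L^H\uparrow L$ as $H\to\infty$.

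Let $\rho(x)<1$. As $H\to\infty$, the event $\{\iota(s)=0\}$ increases to the event that the stationary queue uses every opportunity in $[s,0)$. By \eqref{E:diff} and stationarity,
\[
\partial_kL^H(x)=\lambda\int_{-H}^0\E\bigl[\pi_k(s)\one\{\iota(s)=0\}\bigr]ds\ \uparrow\ \lambda\int_0^\infty\E\bigl[\pi_k(0)\one\{d_x\ge t\}\bigr]dt=\lambda_kD_k(x).
\]
Convexity gives $\epsilon\,\partial_kL^H(x)\le L(x+\epsilon e_k)$, where $e_k$ is the $k$th unit vector. The right side is finite for small $\epsilon$ by regularity, so $D_k(x)<\infty$. Letting $H\to\infty$ in the tangent inequality for $L^H$ proves \eqref{E:sub}. Monotonicity, continuity, and $D_k=\infty$ for $\rho\ge1$ follow from Appendix~\ref{A:prelim}.

Opportunities have intensity at most $1/m$, so $D_k\ge m$. Unused opportunities have rate at most $(1-\rho(x))/m$ by Appendix~\ref{A:prelim}. Hence
\[
\E[\pi_k(0)\one\{d_x\le t\}]/\bar\pi_k\le(1-\rho(x))\,t/(m\bar\pi_k).
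\]
Integrating the resulting lower bound on the tail of $d_x$ gives \eqref{E:low}. \hfill$\square$

\section{Proof of Theorem~\ref{T:tariff}}\label{A:tariff}
Write $U=V-c>0$.

\emph{Existence.} Where $\rho(p)<1$, Lemma~\ref{L:convex} shows that $\Gamma_k(\theta;p)$ is jointly continuous, with slope at least $m$ in $\theta$. So $b$ is continuous there.

Let $\bar f$ bound the density of $F$. Since $\rho((p-F(v))^+)\ge\rho(p)-\bar\rho\bar fv$, Lemma~\ref{L:convex} gives
\[
\Gamma_k(\theta;p)\ge\frac{m\bar\pi_k}{2}\int_0^\theta\frac{dv}{(1-\rho(p))^++\bar\rho\bar fv}.
\]
For each $\theta>0$, this bound is infinite when $\rho(p)\ge1$ and tends to infinity as $\rho(p)\uparrow1$. So $b$ is continuous on $[0,1]^K$ and vanishes where $\rho\ge1$. Brouwer's theorem gives an equilibrium, and every equilibrium has $\rho<1$.

\emph{Uniqueness.} For admission probabilities $\chi$, define
\begin{equation}\label{E:Phi}
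x_k^\chi(v)=\int_v^{\tup}\chi_k\,dF,\qquad \Phi_U(\chi)=U\sum_k\lambda_kx_k^\chi(0)-\int_0^{\tup}L\bigl(x^\chi(v)\bigr)\,dv .
\end{equation}
A profile $p$ corresponds to $\chi_k^p(\theta)=\one\{F(\theta)<p_k\}$, for which $x^{\chi^p}(v)=(p-F(v))^+$. Let $\rho(p)<1$. Apply \eqref{E:sub} with $x=(p-F(v))^+$ and $x'=x^\chi(v)$, integrate over $v$, and exchange the order of integration. This gives
\begin{equation}\label{E:key}
\Phi_U(\chi)-\Phi_U(\chi^p)\le\sum_k\lambda_k\int\bigl(\chi_k(\theta)-\chi_k^p(\theta)\bigr)\bigl(U-\Gamma_k(\theta;p)\bigr)\,dF(\theta).
\end{equation}

Suppose that $p$ is an equilibrium. For $F$-almost every $\theta$, either $\Gamma_k<U$ and $\chi_k^p=1$, or $\Gamma_k>U$ and $\chi_k^p=0$. So the right side of \eqref{E:key} is strictly negative unless $\chi=\chi^p$ almost everywhere. Thus \emph{$\chi^p$ is the unique maximizer of $\Phi_U$ over all admission probabilities}. In particular, the equilibrium is unique.

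\emph{Convergence.} Let $F$ be uniform, and choose the monetary unit so that $\tup=1$. By Appendix~\ref{A:prelim} we may assume that the iterates lie in $\mathcal P$. Let $M$ bound all the $D_k$ on a neighborhood of $\mathcal P$. If $p,p'\in\mathcal P$ and $\epsilon=\max_k|p_k-p_k'|$ is small, the monotonicity of $D_k$ gives
\[
\Gamma_k(\theta;p')\le\int_{-\epsilon}^{\theta-\epsilon}D_k\bigl((p-v)^+\bigr)\,dv\le\Gamma_k(\theta;p)+M\epsilon .
\]
So $\Gamma_k(\theta;\cdot)$ is Lipschitz on the convex set $\mathcal P$, uniformly in $\theta$.

Write $\Phi(p)=\Phi_U(\chi^p)$ and
\[
\Omega(p';p)=\sum_k\lambda_k\int_{p_k}^{p_k'}\bigl(U-\Gamma_k(\theta;p)\bigr)\,d\theta .
\]
Applying \eqref{E:key} at $p$ and at $p'$, and using the Lipschitz bound, we get a constant $\kappa>0$ such that
\begin{equation}\label{E:sand}
\Omega(p';p)-\kappa\|p'-p\|^2\le\Phi(p')-\Phi(p)\le\Omega(p';p),\qquad p,p'\in\mathcal P.
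\end{equation}
Since $D_k\ge m$, the function $\Omega(\cdot\,;p)$ is $m$-strongly concave in the norm $\|\cdot\|$. It vanishes at $p$, and its maximizer over $[0,1]^K$ is $b(p)$. Its maximum $\Omega^*$ therefore satisfies $\Omega^*\ge\frac m2\|b(p)-p\|^2$. By \eqref{E:key}, it also satisfies $\Omega^*\ge\Phi(p^*)-\Phi(p)$.

Let $p'=(1-\alpha)p+\alpha b(p)$ with $\alpha\le m/(4\kappa)$. Concavity and \eqref{E:sand} give
\[
\Phi(p')-\Phi(p)\ge\alpha\Omega^*-\kappa\alpha^2\|b(p)-p\|^2\ge\frac\alpha2\,\Omega^*\ge\frac\alpha2\bigl(\Phi(p^*)-\Phi(p)\bigr).
\]
So $\Phi(p^*)-\Phi(p^n)$ decays geometrically. Finally, \eqref{E:key} at $p^*$ gives $\Phi(p^*)-\Phi(p)\ge-\Omega(p;p^*)\ge\frac m2\|p-p^*\|^2$. \hfill$\square$

\section{Proof of Theorem~\ref{T:opt}}\label{A:opt}
Consider a mechanism. Let $h_k(\theta)$ be the expected time in the system of an SU with signal $k$ and report $\theta$, counting a rejection as zero.

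The number of jobs with types above $v$ present at time $0$ is at least the number admitted in any interval $[s,0)$ minus the number of opportunities in that interval. Its mean is therefore at least $L(x^\chi(v))$. Equality holds in the tariff's equilibrium, where these jobs have priority over all others. By Little's law, this mean equals $\sum_k\lambda_k\int_v^{\tup}h_k\,dF$. Integrating over $v$ gives
\begin{equation}\label{E:cost}
\sum_k\lambda_k\int\theta\,h_k(\theta)\,dF(\theta)\ \ge\ \int_0^{\tup}L\bigl(x^\chi(v)\bigr)\,dv,
\end{equation}
with equality under the tariff.

\emph{Part (a).} By \eqref{E:cost}, the welfare of the mechanism is at most $\Phi_V(\chi)$, with equality under the tariff. By Appendix~\ref{A:tariff}, the equilibrium with fee $0$ maximizes $\Phi_V$.

\emph{Part (b).} Let $u_k(\theta)$ be the expected utility in a feasible mechanism. Truthfulness gives $u_k(\theta)\ge u_k(\theta')+(\theta'-\theta)h_k(\theta')$ for all $\theta$ and $\theta'$. So $u_k$ is convex with subgradient $-h_k$, and $u_k(\theta)=u_k(\tup)+\int_\theta^{\tup}h_k(v)\,dv$ for $\theta>0$. For uniform $F$, it follows that $\int u_k\,dF=u_k(\tup)+\int\theta h_k\,dF$. The revenue is therefore
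\[
\sum_k\lambda_k\int\bigl(V\chi_k-\theta h_k-u_k\bigr)\,dF
=\sum_k\lambda_k\int\bigl(V\chi_k-2\theta h_k\bigr)\,dF-\sum_k\lambda_ku_k(\tup)
\ \le\ 2\,\Phi_{V/2}(\chi),
\]
by \eqref{E:cost} and $u_k(\tup)\ge0$.

The equilibrium of the tariff with fee $V/2$ is a feasible mechanism. It maximizes $\Phi_{V/2}$ by Appendix~\ref{A:tariff}, and it attains equality in \eqref{E:cost}. It remains to check that
\[
u_k(\tup)=\bigl(V/2-\Gamma_k(\tup;p^*)\bigr)^+=0\quad\text{for every }k .
\]
This holds if $p_k^*<1$. It also holds if $V\le2\tup m$, because $\Gamma_k(\tup;p^*)\ge m\tup$ by \eqref{E:low}. In either case the tariff earns $2\max_\chi\Phi_{V/2}(\chi)$, which is the upper bound. \hfill$\square$

\end{document}
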